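# DECISION TRANSPORT FOR MINIMAX-OPTIMAL DELAYED DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online decision-focused learning, predictions feed an optimization problem, and the cost of each decision may be revealed many rounds later. For stationary convex losses with quadratic growth, implicit gradient transport (IGT-OMD) guarantees regret $O(\sqrt{T(1+d)}+T\epsilon^2)$ at horizon $T$, constant delay $d$ and inner-solver error $\epsilon$. How much of this is unavoidable? We show that the minimax regret is $\Theta(1+d+\log T+T\epsilon^2)$. Our algorithm computes provisional hypergradients from an old decision and replaces them when the matching decisions return (decision transport). It uses at most one adjoint solve per round and never re-solves a past problem. It also accepts arbitrary unknown delays, with $d$ replaced by the largest number of pending outcomes. More generally, we determine the dimension-free minimax regret up to universal constants, jointly in the horizon, delay, growth, smoothness, solver error and inner sensitivity. Without quadratic growth, each unit of delay costs the cube root of that sensitivity. Learners that use only decision-time gradients cannot attain these rates.

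## 1 INTRODUCTION

A battery operator forecasts electricity prices and computes the charging plan that is cheapest under the forecast. What matters to the operator is the final bill, so the forecaster should be trained on the cost of its plans (*decision-focused learning*) (Wilder et al., 2019; Elmachtoub & Grigas, 2022). Training needs the derivative of that cost through the planning problem (*hypergradient*). Bills are settled late, however, and the forecaster keeps changing in the meantime.

Anonymous (2027) studies this setting with the IGT-OMD algorithm. When an outcome arrives, IGT-OMD combines the stored decision with the current model to form a hypergradient. Theorem 1 of that paper bounds its regret by $O(\sqrt{T(1+d)}+T\epsilon^2)$ for stationary problems with constant delay.

Which part of learning has to wait for feedback? A hypergradient has two arguments, the model and the decision. The learner can change the first at once, and only the second is stale. Delay should therefore be charged according to the hypergradient's dependence on the decision (*inner sensitivity*). We prove this and find the optimal charge.

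**Contributions. (1) Make delay additive.** We improve the bound above to $O(1+d+\log T+T\epsilon^2)$ using the same arrival gradients. The result extends to arbitrary delays and to losses without quadratic growth. **(2) Match every parameter.** A lower bound for randomized learners agrees with our upper bound up to a universal constant. **(3) Separate the feedback models.** Learners restricted to decision-time gradients incur $\Omega((1+d)\log(1+T/(1+d)))$ regret, even on a fixed loss with exact solves.

### 1.1 Related Work

**Delayed bilevel learning.** We take the model and the sensitivity estimate (3) from Anonymous (2027). Amoh et al. (2026) state an IGT-OMD bound of the same order in terms of queue length. Both build on the gradient transport of Arnold et al. (2019).

**Delayed online learning.** With total delay $d_{\rm tot}$, convex losses admit regret $O(\sqrt{T+d_{\rm tot}})$ (Quanrud & Khashabi, 2015). For strongly convex losses and at most $\bar q$ pending outcomes, the best bound we know is $O(\log T+\min\{\bar q\log T,\sqrt{d_{\rm tot}}\})$ (Qiu et al., 2025; Ryabchenko et al., 2026). These results allow adversarial losses, which ours do not. On stationary problems we replace their delay term by $\bar q$, which is at most $\sqrt{2d_{\rm tot}}$. Theorem 3 shows that their feedback model cannot give this rate. For a fixed smooth loss, delay is already known to affect only a transient term (Arjevani et al., 2020; Stich & Karimireddy, 2020). That term couples delay to smoothness, whereas ours couples it to inner sensitivity.

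**Sliding and proxy gradients.** Gradient sliding separates the costs of two oracles (Lan, 2016; Lan & Ouyang, 2022). The closest method to ours is the accelerated extragradient sliding of Kovalev et al. (2022); see also Monteiro & Svaiter (2013) and the proxy method of Woodworth et al. (2023). We borrow the nested structure and the extragradient correction, together with standard accelerated averaging (Lan, 2012) and restarts. The sliding and proxy results split the objective into two functions and bound the error of a final output. Our proxy need not be a gradient field, monotone, or uniformly Lipschitz, and we pay for every model played.

**Oracle lower bounds.** We use hidden orthogonal directions and Moreau smoothing, following Nemirovski (1994) and Woodworth et al. (2018). Balkanski & Singer (2018) treat strongly convex functions. These constructions target one stopping time. We tilt the affine pieces so that a single strongly convex function is hard at all intermediate times.

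## 2 PROBLEM FORMULATION

### 2.1 Stationary Bilevel Learning with Delayed Feedback

A model $\theta\in\Omega\subset\mathbb R^p$ defines an inner objective $f(\cdot\,;\theta)$, and an outer loss $\ell$ scores the decision:

$$w^\star(\theta)=\arg\min_w f(w;\theta),\qquad F(\theta)=\ell(w^\star(\theta),\theta),\qquad F^\star=\min_\Omega F .$$

In round $t$ the learner *plays* $\theta_t$, and a solver executes a decision $w_t$ near $w^\star(\theta_t)$. This play *returns* when its feedback arrives, at the end of round $t+d_t$. Delays may be chosen adaptively. Define

$$Q_t=\{s\le t:s+d_s>t\},\qquad \tau=1+\max_{0\le t<T}|Q_t| .$$

Thus $1\le\tau\le T$, and $\tau=1+d$ under constant delay $d<T$. Envelope regret and decision regret are

$$R_T^{\rm env}=\sum_{t=1}^T[F(\theta_t)-F^\star],\qquad R_T^{\rm dec}=R_T^{\rm env}+E_T,\qquad E_T=\sum_{t=1}^T[\ell(w_t,\theta_t)-F(\theta_t)].\tag{1}$$

### 2.2 Hypergradients from Stored Decisions

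Write $H=\nabla^2_{ww}f$ and $J=\nabla^2_{w\theta}f$. With the adjoint $v=H^{-1}\nabla_w\ell$, set

$$\mathcal H(\theta,w)=\nabla_\theta\ell(w,\theta)-J(w,\theta)^\top v(w,\theta).\tag{2}$$

Implicit differentiation gives $\nabla F(\theta)=\mathcal H(\theta,w^\star(\theta))$.

An *evaluation* selects a returned play $s$ and a model $\theta\in\Omega$, and costs one adjoint solve. It reveals $\ell(w_s,\theta)$ and the *frozen surrogate*

$$\theta'\mapsto\nabla_\theta\ell(w_s,\theta')-J(w_s,\theta')^\top v(w_s,\theta),\qquad\theta'\in\Omega,$$

whose value at $\theta$ is $\mathcal H(\theta,w_s)$. A learner observes its executed decisions, the arrivals, and its evaluations. Under constant delay, IGT-OMD makes the single evaluation $(t-d,\theta_t)$ in round $t$. Our algorithm uses only the values $\mathcal H(\theta,w_s)$.

## 3 DECISION TRANSPORT ALGORITHM

**What can be done with one old decision?** The algorithm works in blocks. A block first obtains one returned decision (the *anchor*). It then visits $m$ nearby models (*probes*), guided by provisional hypergradients computed from the anchor. These steps need no new feedback.

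**Why transport in the decision?** The error of a provisional gradient grows linearly with the distance from the anchor's model. Once the probes return, we replace each provisional gradient by the one computed from the probe's own decision. The provisional errors then enter the analysis only through their squares, which a proximal term absorbs.

**Per-block procedure.** The inputs are the constants $G,D,\mu,\kappa,L$ of Section 4. Phase $j$ targets accuracy $e_j$ and uses

$$e_j=2^{-j}GD,\qquad a_j=\min\{D^2/e_j,\,1/\mu\},\qquad n_j=G^2a_j/e_j,\qquad N_j=\min\{n_j,\,10\sqrt{La_j}\},$$

$$k_j=\Big\lceil\max\big\{n_j^{3/7},\ \min\{N_j,10\sqrt{\kappa a_j}\}\big\}\Big\rceil,\qquad m_j=\lceil N_j/k_j\rceil .$$

The floor $n_j^{3/7}$ keeps the probes cheap to play. Within a phase we drop the index $j$ and put

$$\alpha=\frac1k,\qquad\eta=\frac ak,\qquad\gamma_i=\frac2{i+1},\qquad\omega_i=\frac{2i}{m(m+1)} .$$

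Let $\Pi$ be Euclidean projection onto $\Omega$.

**Algorithm 1: Decision transport.** Start at any $x\in\Omega$. In phase $j=0,1,\dots$, set $z=x$ and run the following block $16k$ times.

1. Play $(1-\alpha)x+\alpha z$ until one of these plays returns. Call its decision $\hat w$. Set $u_0=\bar u_0=z$.
2. For $i=1,\dots,m$, set $y_i=(1-\gamma_i)\bar u_{i-1}+\gamma_iu_{i-1}$ and play the probe $\vartheta_i=(1-\alpha)x+\alpha y_i$. Evaluate $\tilde g_i=\mathcal H(\vartheta_i,\hat w)$ and set
$$u_i=\Pi\Big(z-\frac{4\eta m}{m+i}\sum_{l\le i}\omega_l\tilde g_l\Big),\qquad\bar u_i=(1-\gamma_i)\bar u_{i-1}+\gamma_iu_i .$$
3. Call index $i$ *open* until one of its plays from steps 2–3 returns. While some index is open, play the probe of an open index with the fewest such plays.
4. For $i=1,\dots,m$, play $\vartheta_i$ and evaluate $g_i=\mathcal H(\vartheta_i,w^{(i)})$, where $w^{(i)}$ is a returned decision for $\vartheta_i$.
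5. Replace $(x,z)$ by $x^+=(1-\alpha)x+\alpha\bar u_m$ and $z^+=\Pi(z-\eta\sum_i\omega_ig_i)$.

At the end of the phase, reset $x$ to the average of its values at the starts of the $16k$ blocks.

**Cost and memory.** Each round makes at most one evaluation, and no past problem is re-solved. A block stores $O(m)$ models and decisions. The algorithm does not know $T$, $\tau$ or $\epsilon$. Under constant delay, Appendix B.4 gives a version that uses only IGT-OMD's arrival gradients and stores $O(1+d)$ records.

## 4 THEORETICAL ANALYSIS

**Assumptions.** The set $\Omega$ is compact and convex with diameter at most $D$. A convex set $\mathcal W$ contains all executed and optimal decisions. Near $\mathcal W\times\Omega$, $f$ is $C^2$ and $\ell$ is $C^1$.

**A1: Inner problem.** The inner problem is unconstrained and has a unique minimizer. On $\mathcal W\times\Omega$, $H\succeq\mu_wI$ with $\mu_w>0$, and $\|J\|\le C_J$. The solver satisfies $\|w_t-w^\star(\theta_t)\|\le\epsilon$.

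**A2: Inner sensitivity.** Each $\mathcal H(\theta,\cdot)$ is $L_g$-Lipschitz on $\mathcal W$. Fix $\kappa\ge L_gC_J/\mu_w$ and $\delta\ge L_g\epsilon$.

**A3: Outer geometry.** On $\Omega$, $F$ is convex, $\|\nabla F\|\le G$, and $\nabla F$ is $L$-Lipschitz with $0<L\le\infty$. For some $0\le\mu\le G/D$,

$$F(\theta)-F^\star\ge\tfrac\mu2\operatorname{dist}(\theta,\arg\min\nolimits_\Omega F)^2 .$$

The choices $L=\infty$ and $\mu=0$ impose nothing, and a growth constant above $G/D$ may be lowered to $G/D$. The setting of Anonymous (2027) has $\mu>0$ and $L=\infty$. That paper assumes that its trajectory stays where the outer bounds hold. We impose those bounds on $\Omega$ and project. We do not need its conditions on frozen surrogates, update norms or buffer alignment.

Since $\|D_\theta w^\star\|=\|H^{-1}J\|\le C_J/\mu_w$, A1 and A2 give

$$\|\mathcal H(\theta,w_s)-\nabla F(\theta)\|\le L_g\|w_s-w^\star(\theta)\|\le\delta+\kappa\|\theta-\theta_s\|.\tag{3}$$

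Our rates use

$$\Lambda(\xi)=\frac{G^2}\mu\log\Big(1+\frac{\mu D\xi}G\Big),\qquad\Psi(h,M)=\Lambda\Big(\min\Big\{\sqrt h,\ \Big(1+\frac{MD}G\Big)^{1/3}\Big\}\Big),\qquad b=\min\Big\{\delta D,\frac{\delta^2}\mu\Big\}.$$

At $\mu=0$, read $\Lambda(\xi)=GD\xi$ and $b=\delta D$.

**How small can delayed regret be?** The first result charges separately for optimization, waiting and solver error.

**Theorem 1 (Delayed bilevel regret).** *Under A1–A3, for every horizon and every delay sequence, Algorithm 1 satisfies*

$$R_T^{\rm env}\le C\Big[\Psi(T,L)+\tau\,\Psi\big(T/\tau,\min\{\kappa,L\}\big)+Tb\Big],\tag{4}$$

*where $C$ is universal. In particular, for fixed $G,D,\kappa,L_g$ and $\mu>0$,*

$$R_T^{\rm env}=O(\tau+\log T+T\epsilon^2).$$

**Takeaway.** Delay no longer multiplies a growing function of the horizon. This gain requires a change of algorithm. With its prescribed rate and bounded updates, IGT-OMD moves $O(1/\sqrt{T(1+d)})$ per round. From a fixed nonoptimal start it therefore pays constant excess loss for $\Omega(\sqrt{T(1+d)})$ rounds.

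The gain carries over to executed decisions. If $\ell$ is uniformly Lipschitz in $w$, then $|E_T|=O(T\epsilon)$. Accuracy $\epsilon\le1/T$ then gives $R_T^{\rm dec}=O(\tau+\log T)$. A linearly convergent solver with bounded initial error reaches this accuracy in $O(\log T)$ iterations.

**Can any learner do better?** Each term of (4) is necessary.

**Theorem 2 (Matching lower bound).** *Let the delay be a constant $0\le d<T$. Suppose $\mu\le\min\{L,G/(2D)\}$ and $\delta\le G$, and let $\Omega$ be a ball of diameter $D$ in dimension $p\ge2T^5$. For every randomized learner making at most one evaluation per round, some instance satisfying A1–A3 has*

$$\mathbb E R_T^{\rm env}\ge c\Big[\Psi(T,L)+\tau\,\Psi\big(T/\tau,\min\{\kappa,L\}\big)+Tb\Big],$$

*where $c>0$ is universal. The last two terms remain necessary with unlimited evaluations. In these instances, $F$ is $\mu$-strongly convex and every frozen surrogate is $\mu$-Lipschitz.*

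**Takeaway.** The hard instances also meet the surrogate condition of Anonymous (2027). Hence $\Theta(1+d+\log T+T\epsilon^2)$ is the dimension-free minimax rate for that paper's problem class.

**Must the learner evaluate at a new model?** Delayed gradient descent and delayed follow-the-regularized-leader use each play only at the model that produced it.

**Theorem 3 (Cost of decision-time gradients).** *In the setting of Theorem 2, suppose all evaluations have the form $(s,\theta_s)$, with no limit on their number. Then some instance with $\kappa=\delta=0$ forces $\mathbb ER_T^{\rm env}\ge c\,\tau\Psi(T/\tau,L)$.*

**Takeaway.** Reusing a decision at new models replaces smoothness by inner sensitivity in the delay term. Table 1 displays the difference.

| Regime | Minimax regret | Lower bound for decision-time gradients |
|---|---|---|
| $\mu>0,\ L=\infty$ | $\log T+\tau\log(2+\kappa)+T\delta^2$ | $\tau\log(1+T/\tau)$ |
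| $\mu>0,\ L<\infty$ | $\log(2+L)+\tau\log(2+\kappa)+T\delta^2$ | $\tau\log(2+L)$ |
| $\mu=0,\ L=\infty$ | $\sqrt T+\tau(1+\kappa)^{1/3}+T\delta$ | $\sqrt{T\tau}$ |
| $\mu=0,\ L<\infty$ | $(1+L)^{1/3}+\tau(1+\kappa)^{1/3}+T\delta$ | $\tau(1+L)^{1/3}$ |

Table 1: Orders for $G=D=1$, fixed $\mu$ and $\kappa\le L$, when $T/\tau\ge(1+M)^{2/3}$ for each finite $M\in\{\kappa,L\}$.

## 5 CONCLUSION

For stationary convex bilevel problems, minimax regret is a sum of an optimization term, a delay term and a solver term. Decision transport attains all three with at most one adjoint solve per round.

**Limitations and future work.** Algorithm 1 needs projections onto $\Omega$ and bounds on the problem constants. The lower bounds use high dimension and treat the inner solver as a black box. Tightness in $\tau$ is witnessed by constant delays; particular irregular sequences can be easier. We do not treat changing losses and report no experiments.

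## A NOTATION

The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and logarithms are natural. Dividing models by $D$ and losses by $GD$ multiplies $\mu,\kappa,L$ by $D/G$ and divides $\delta$ by $G$. The algorithm and the theorems respect this rescaling, so **all proofs take $G=D=1$**. Then $\mu\le1$ and

$$e_j=2^{-j},\qquad a_j=\min\{2^j,1/\mu\}=n_je_j,\qquad1\le n_j\le4^j,\qquad\Lambda(\xi)=\int_0^\xi\frac{ds}{1+\mu s}\ge\frac\xi{1+\mu\xi}.$$

Auxiliary symbols in B.5–B.7 are unrelated to those of Algorithm 1.

## B COMPLETE PROOFS

### B.1 Progress in one block

The parameter choices have two consequences.

**(P1)** Either $m=1$ or $\eta\alpha\kappa\le1/100$. Indeed, $m>1$ implies $k<N$, which forces $k\ge10\sqrt{\kappa a}$.

**(P2)** Either $\eta/m\le e$ or $\eta\alpha L/m^2\le1/100$. This follows from $km\ge N$.

Measure the movement within a block by

$$S=\frac1m\sum_{i=1}^m\|u_i-z\|^2,\qquad V=\sum_{i=1}^m\|u_i-u_{i-1}\|^2,\qquad\mathcal E=S+V .$$

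**Lemma 1 (Block inequality).** *Let $\theta^\star$ minimize $F$ on $\Omega$, and put $r=F(x)-F^\star$ and $r^+=F(x^+)-F^\star$. Then*

$$a(r^+-r)+\eta r+\frac{\mathcal E}{16}\le\frac{\|z-\theta^\star\|^2-\|z^+-\theta^\star\|^2}2+\eta\big(32e+34b+\delta\|z^+-\theta^\star\|\big).\tag{5}$$

*Moreover, every probe satisfies*

$$F(\vartheta_i)\le F(x^+)+3m^{1/4}\sqrt{\mathcal E}/k.\tag{6}$$

*Proof.* **Step 1: Probe locations.** The point $y_i$ is a convex combination of $u_0,\dots,u_{i-1}$ with weights at most $4/i$. Hence $\|y_i-z\|^2\le4mS/i$. Since also $\omega_i\le2/m$,

$$\sum_i\omega_i\|y_i-z\|^2\le8S,\qquad\|\bar u_m-z\|^2\le\sum_i\omega_i\|u_i-z\|^2\le2S.\tag{7}$$

Cauchy–Schwarz gives a second bound, $\|y_i-z\|^2\le\max_{l<i}\|u_l-z\|^2\le iV$. The geometric mean of the two bounds is $2\sqrt{mSV}\le\sqrt m\,\mathcal E$. Thus $\|y_i-\bar u_m\|\le3m^{1/4}\sqrt{\mathcal E}$. Now (6) follows because $\vartheta_i-x^+=(y_i-\bar u_m)/k$ and $F$ is 1-Lipschitz.

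**Step 2: Linearization.** Define

$$\phi(u)=F((1-\alpha)x+\alpha u)/\alpha,\qquad\nabla_i=\nabla\phi(y_i)=\nabla F(\vartheta_i).$$

The function $\phi$ is convex, 1-Lipschitz and $\alpha L$-smooth on $\Omega$. Put $\Gamma_i=\sum_{l\le i}\omega_l$, so that $\omega_i=\gamma_i\Gamma_i$ and $\Gamma_m=1$. Let $\rho_i=\phi(\bar u_i)-\phi(y_i)-\langle\nabla_i,\bar u_i-y_i\rangle$. By convexity,

$$\begin{aligned}\Gamma_i\phi(\bar u_i)&=\Gamma_{i-1}[\phi(y_i)+\langle\nabla_i,\bar u_{i-1}-y_i\rangle]+\omega_i[\phi(y_i)+\langle\nabla_i,u_i-y_i\rangle]+\Gamma_i\rho_i\\&\le\Gamma_{i-1}\phi(\bar u_{i-1})+\omega_i\phi(\theta^\star)+\omega_i\langle\nabla_i,u_i-\theta^\star\rangle+\Gamma_i\rho_i .\end{aligned}$$

We have $\bar u_i-y_i=\gamma_i(u_i-u_{i-1})$. Lipschitz continuity and $\sum_i\omega_i^2\le2/m$ give

$$\eta\sum_i\Gamma_i\rho_i\le2\eta\sqrt{2V/m}\le V/16+32\eta^2/m .$$

When $L<\infty$, smoothness and $\Gamma_i\gamma_i^2\le4/m^2$ bound the same sum by $2\eta\alpha LV/m^2$. By (P2), the sum is always at most $V/16+32\eta e$.

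Convexity of $F$ also gives $\alpha[\phi(\bar u_m)-\phi(\theta^\star)]\ge r^+-(1-\alpha)r$. Summing over $i$ and using $\eta/\alpha=a$,

$$a(r^+-r)+\eta r\le\eta\sum_i\omega_i\langle\nabla_i,u_i-\theta^\star\rangle+V/16+32\eta e.\tag{8}$$

Split each inner product into four terms:

$$\langle\nabla_i,u_i-\theta^\star\rangle=\langle\tilde g_i,u_i-z^+\rangle+\langle g_i,z^+-\theta^\star\rangle+\langle\nabla_i-g_i,z^+-\theta^\star\rangle+\langle\nabla_i-\tilde g_i,u_i-z^+\rangle .$$

Write $Z=\|z^+-z\|^2$.

**Step 3: Provisional gradients.** For $0\le i\le m$, the point $u_i$ minimizes over $\Omega$ the $\frac14$-strongly convex function

$$\mathcal L_i(u)=\eta\sum_{l\le i}\omega_l\langle\tilde g_l,u\rangle+\tfrac18(1+i/m)\|u-z\|^2 .$$

Therefore

$$\mathcal L_i(u_i)\ge\mathcal L_{i-1}(u_{i-1})+\tfrac18\|u_i-u_{i-1}\|^2+\eta\omega_i\langle\tilde g_i,u_i\rangle+\tfrac1{8m}\|u_i-z\|^2 .$$

Sum this, using $\mathcal L_0(u_0)=0$ and $\mathcal L_m(u_m)\le\mathcal L_m(z^+)$:

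$$\eta\sum_i\omega_i\langle\tilde g_i,u_i-z^+\rangle\le Z/4-\mathcal E/8.\tag{9}$$

**Step 4: Corrected gradients.** The projection defining $z^+$ gives

$$\eta\sum_i\omega_i\langle g_i,z^+-\theta^\star\rangle\le\tfrac12\big(\|z-\theta^\star\|^2-\|z^+-\theta^\star\|^2-Z\big).\tag{10}$$

By (3), $\|\nabla_i-g_i\|\le\delta$. The third term of the split thus contributes at most $\eta\delta\|z^+-\theta^\star\|$.

**Step 5: Staleness.** By (3), $\|\nabla_i-\tilde g_i\|\le\delta+\alpha\kappa\|y_i-z\|$. The second summand vanishes when $m=1$, because $y_1=z$. Put $X=\eta\delta+\sqrt{8S}/100$. By (P1), (7), Cauchy–Schwarz and Young's inequality,

$$\begin{aligned}\eta\sum_i\omega_i\langle\nabla_i-\tilde g_i,u_i-z^+\rangle&\le X(\sqrt{2S}+\sqrt Z)\\&\le S/32+Z/4+17X^2\\&\le S/16+Z/4+34\eta^2\delta^2 .\end{aligned}$$

Alternatively, bound the part containing $\delta$ by $\eta\delta$ using the diameter, and apply the same calculation to the rest. This replaces $34\eta^2\delta^2$ by $\eta\delta$. Since $\eta\le1/\mu$, the smaller of the two is at most $34\eta b$.

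Insert the four bounds into (8). The multiples of $Z$ cancel, and (5) remains. □

### B.2 Progress in one phase

Let block $l$ of a phase map $(x_{l-1},z_{l-1})$ to $(x_l,z_l)$ with movement $\mathcal E_l$. Put $r_l=F(x_l)-F^\star$.

**Lemma 2 (Phase invariant).** *In every phase, $r_l\lesssim e+b$ for all $l$, and $\sum_l\mathcal E_l\lesssim a(e+b)$.*

*Proof.* Let $\theta^\star$ be the minimizer nearest to $x_0=z_0$. Then $\frac12\|z_0-\theta^\star\|^2\le a(r_0+e/2)$. This follows from the diameter bound if $a=1/e$, and from quadratic growth if $a=1/\mu$.

Let $Y=\max_l\|z_l-\theta^\star\|\le1$. Summing (5) and using $16k\eta=16a$ gives, for $0\le l\le16k$,

$$ar_l+\eta\sum_{i<l}r_i+\frac1{16}\sum_{i\le l}\mathcal E_i+\frac12\|z_l-\theta^\star\|^2\le U,\tag{11}$$

where $U=a(2r_0+513e+544b+16\delta Y)$. In particular $Y^2\le2U$, so

$$16a\delta Y\le\min\{16a\delta,\ Y^2/4+256a^2\delta^2\}\le U/2+256ab .$$

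It follows that $U\le a[4r_0+1600(e+b)]$.

By convexity and (11), the next phase starts with gap at most

$$U/(16a)\le r_0/4+100(e+b).$$

The first phase starts with gap at most $1=e_0$. Induction now gives $r_0\le400(e_j+b)$ in phase $j$. Hence $U\le3200a(e+b)$, and (11) proves both claims. □

### B.3 Queue timing

**Lemma 3 (Block length).** *A block occupies at most $B=2m+2\tau(1+\log m)$ of the first $T$ rounds.*

*Proof.* Whenever step 1 makes a play, all its earlier plays are pending. It therefore makes at most $\tau$ plays.

Order the probe indices by the time they close, placing those still open at the horizon last. The index that is $i$-th from last is replayed only while at least $i$ indices are open. All plays of open indices are pending, and the chosen index has the fewest. Before such a replay it has thus been played at most $(\tau-1)/i$ times. Steps 2–3 take at most

$$\sum_{i=1}^m\big(1+(\tau-1)/i\big)\le m+\tau(1+\log m)$$

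rounds. Step 4 takes $m$ more. □

### B.4 Proof of Theorem 1

Define $\nu_j(M)=\min\{n_j,\,2^{7j/8}M^{3/8}\}$ for $M\in[0,\infty]$.

**Lemma 4 (Summing the phases).** *For $h\ge1$, $\ \sum_{j\ge0}e_j\min\{h,\nu_j(M)\}\lesssim\Psi(h,M)$.*

*Proof.* Put $\xi=\min\{\sqrt h,(1+M)^{1/3}\}$ and $\bar\xi=\xi(1+\mu\xi)^8$. Each term is at most

$$a_j\le\frac{2^{j+1}}{1+\mu2^j}\le4\int_{2^{j-1}}^{2^j}\frac{ds}{1+\mu s}.$$

The terms with $2^j\le\bar\xi$ thus sum to at most $4\Lambda(\bar\xi)\le36\Lambda(\xi)$, because $1+\mu\bar\xi\le(1+\mu\xi)^9$.

If $\xi=\sqrt h$, the remaining terms sum to at most $2\xi^2/\bar\xi$. Otherwise $M\le\xi^3$, and they sum to at most

$$\xi^{9/8}\sum_{2^j>\bar\xi}2^{-j/8}\lesssim\xi^{9/8}\bar\xi^{-1/8}.$$

Both bounds are $\lesssim\xi/(1+\mu\xi)\le\Lambda(\xi)$. □

*Proof of Theorem 1.* For the analysis, complete the last phase after round $T$ with exact decisions and immediate feedback. Lemmas 1–2 then apply to every phase that starts by round $T$. Let $T_j$ count the rounds of phase $j$ within the horizon.

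**Regret in one phase.** Every play is a probe, since step 1 plays $\vartheta_1$. By (6), a play in block $l$ has gap at most $r_l+\zeta_l$, where $\zeta_l=3m^{1/4}\sqrt{\mathcal E_l}/k$. We have $k\ge n^{3/7}$ and $m\le1+N/k\le2n^{4/7}$. Lemma 2 and $a=ne$ give

$$\sum_l\zeta_l^2\lesssim\frac{\sqrt m\,n}{k^2}\,e(e+b)\lesssim n^{3/7}e(e+b).$$

Use $\zeta_l\le(e+b)+\zeta_l^2/(e+b)$ and Lemma 3. The regret of phase $j$ is

$$\lesssim T_j(e_j+b)+B_jn_j^{3/7}e_j\lesssim T_j(e_j+b)+e_jN_j+\tau(j+1)2^{-j/7}.\tag{12}$$

The second inequality uses $mn^{3/7}\le n^{3/7}+N$ and $n_j\le4^j$.

**Length of one phase.** Lemma 3 and $km\le N+k$ give

$$T_j\lesssim N_j+\tau k_j(1+\log m_j).$$

Write $K(M)=\min\{n,10\sqrt{Ma}\}$. Since $a^{3/8}n^{1/4}\le2^{7j/8}$,

$$K(M)\le K(M)^{3/4}n^{1/4}\le10\,\nu_j(M).\tag{13}$$

In particular, $N_j=K(L)\lesssim\nu_j(L)$.

Put $\kappa'=\min\{\kappa,L\}$, so that $k\le2\max\{n^{3/7},K(\kappa')\}$. If $K(\kappa')\le n^{3/7}$, then $k(1+\log m)\lesssim(j+1)2^{6j/7}$. Otherwise, $\log m\le\log(1+n/k)\le4(n/k)^{1/4}$ and (13) give

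$$k(1+\log m)\le k+4k^{3/4}n^{1/4}\lesssim\nu_j(\kappa').$$

Finally, $N_j\le4T$ for every phase that starts. Indeed, $N_0\le1$ and $N_j\le4N_{j-1}$, while the completed phase $j-1$ took at least $N_{j-1}$ rounds. Together with $T_j\le T$, these bounds yield

$$T_j+N_j\lesssim\min\{T,\nu_j(L)\}+\tau\min\{T/\tau,\nu_j(\kappa')\}+\tau(j+1)2^{6j/7}.$$

Insert this into (12), keeping $\sum_jT_jb=Tb$, and apply Lemma 4:

$$R_T^{\rm env}\lesssim\Psi(T,L)+\tau\Psi(T/\tau,\kappa')+\tau+Tb .$$

The term $\tau$ is absorbed because $\Psi\ge\Lambda(1)\ge1/2$. □

**Using only arrival gradients.** Suppose the delay is a known constant $d\ge1$. Divide the probes into groups of $d$, padding the last group with repeats. For each group, play $\vartheta_1$ for $d$ rounds and then play the group twice.

The arrival gradients $\mathcal H(\theta_t,w_{t-d})$ supply $\tilde g_i$ in the first pass and $g_i$ in the second. They obey the error bounds used in Steps 4–5. A block now takes between $m$ and $3(m+d)$ rounds, so the proof above applies. Only running sums and the current group need to be stored. For $d=0$, play each probe once and use its arrival gradient as both $\tilde g_i$ and $g_i$.

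### B.5 One function that is hard at every time

From now on, $\Omega$ is the ball of radius $1/2$ about the origin, $\mu\le1/2$, and $p\ge2T^5$. A *batch method* selects $h\le T$ successive nonempty batches in $\Omega$, with at most $2T$ points in total. It sees function values and gradients on a batch only after selecting the whole batch.

**Lemma 5 (Cumulative oracle bound).** *Suppose $\xi=\min\{\sqrt h,(1+M)^{1/3}\}>32$. There is a distribution over $C^\infty$, $\mu$-strongly convex, $M$-smooth functions $\Phi$ with $\|\nabla\Phi\|\le1$ on $\Omega$ such that every randomized batch method satisfies*

$$\mathbb E\sum_{k=1}^h\ \min_{x\in\text{batch }k}\big[\Phi(x)-\min\nolimits_\Omega\Phi\big]\gtrsim\Psi(h,M).$$

*Proof.* **Construction.** Set

$$y=\xi/32,\qquad\rho=\min\{y,1/\mu\},\qquad n=\lceil y^{3/2}\rho^{1/2}\rceil,\qquad\sigma=2/\xi^3 .$$

Then $1\le\rho^2\le n\le2y^{3/2}\rho^{1/2}\le h$ and $1/\sigma\le M$.

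Draw a uniformly random orthonormal family $v_1,\dots,v_n$. For $k\le n$ define

$$s_k=\frac\rho{16(k+\rho^2)},\qquad x^\circ=\sum_{i=1}^ns_iv_i,\qquad q_k=\frac{v_k}4-2\mu\sum_{i=k+1}^ns_iv_i,$$

and put $s_{n+1}=0$ and $q_{n+1}=0$. We have $\|x^\circ\|\le1/16$ and $\|q_k\|\le1/2$. For $k\le n+1$ let

$$\beta_k=\langle q_k,x^\circ\rangle,\qquad P_k(x)=\mu\|x-x^\circ\|^2+\beta_k-\langle q_k,x\rangle .$$

For $k\le n$, the value $P_k(0)$ is deterministic and

$$\nabla P_k(x)=2\mu\Big(x-\sum_{i\le k}s_iv_i\Big)-\frac{v_k}4 .$$

So $P_k$ depends only on $v_1,\dots,v_k$. All $n+1$ pieces vanish at $x^\circ$, and their gradients have norm at most 1 within distance $\sigma$ of $\Omega$.

Since $s_k-s_{k+1}\ge16s_{k+1}^2/\rho\ge16\mu s_{k+1}^2$, for $k\le n$ we get

$$\beta_k-\beta_{k+1}=\frac{s_k-s_{k+1}}4-2\mu s_{k+1}^2\ge\frac{s_k-s_{k+1}}8\ge\frac\rho{512n^2}\ge8\sigma.\tag{14}$$

As $\beta_{n+1}=0$, it follows that $\beta_k\ge\max\{s_k/8,8\sigma\}$.

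**Smoothing.** For a finite convex function $P$, define its Moreau envelope by

$$\mathcal MP(x)=\min_u\big\{P(u)+\|u-x\|^2/(2\sigma)\big\}.$$

We use its standard properties. It is convex and $1/\sigma$-smooth. It is $\lambda/(1+\lambda\sigma)$-strongly convex when $P$ is $\lambda$-strongly convex. If $P$ has a subgradient of norm at most 1 at $x$, then the minimizing $u$ satisfies

$$\|u-x\|=\sigma\|\nabla\mathcal MP(x)\|\le\sigma,\qquad\mathcal MP(x)\ge P(x)-\sigma/2 .$$

Let $\Phi_k$ be $\mathcal M(\max_{i\le k}P_i)$ convolved with a fixed $C^\infty$ probability density supported in the centered ball of radius $\sigma$. Set $\Phi=\Phi_{n+1}$. This function has the required regularity. Choosing $u=x^\circ$ in the envelope shows that $\Phi(x^\circ)\le\sigma/2$.

**Hidden directions.** For $k\le n$, call $x\in\Omega$ *$k$-blind* if its projection onto $\operatorname{span}(v_k,\dots,v_n)$ has norm at most $\sigma$. Fix such an $x$, and let $\|x'-x\|\le\sigma$. Let $u$ attain the envelope of $\max_{i\le k}P_i$ at $x'$. The projection of $u$ onto that span has norm at most $3\sigma$.

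For $i>k$, the vector $q_k-q_i$ lies in the span and has norm at most 1. By (14),

$$P_k(u)-P_i(u)\ge8\sigma-3\sigma>0 .$$

The full maximum dominates the truncated maximum and equals it at $u$. Their envelopes therefore agree at every such $x'$. Consequently, $\Phi$ and $\Phi_k$ have the same value and gradient at $x$.

The envelope at $x'$ is also at least $P_k(x')-\sigma/2\ge\beta_k-3\sigma/2$. Hence

$$\Phi(x)-\min\nolimits_\Omega\Phi\ge\beta_k-2\sigma\ge s_k/16.\tag{15}$$

**Probability.** Fix the method's random seed. Consider a simulated run in which batch $k\le n$ is answered using $\Phi_k$. Its points in batch $k$ depend only on $v_1,\dots,v_{k-1}$. By rotational invariance, each has expected squared projection at most $n/(p-n)$ onto the span of the remaining vectors.

By Markov's inequality and a union bound, some point of some batch $k\le n$ fails to be $k$-blind with probability at most

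$$\frac{2Tn}{(p-n)\sigma^2}\le\frac12 .$$

Here we used $n\le T$ and $\sigma^{-2}\le T^3/4$. Outside this event, induction on $k$ shows that the simulated and real runs coincide through batch $n$.

By (15), the expectation in the lemma is at least

$$\frac1{32}\sum_{k=1}^ns_k\gtrsim\rho\log\Big(1+\frac n{1+\rho^2}\Big)\gtrsim\rho\log(1+y/\rho)\gtrsim\Lambda(y)\ge\frac{\Lambda(\xi)}{32}.$$

The second inequality uses $\rho\ge1$ and $n/\rho^2\ge y/\rho$. The third follows by checking $\rho=y$ and $\rho=1/\mu$. The last is concavity of $\Lambda$. □

### B.6 Bilevel realizations

**Lemma 6 (Two embeddings).** *Each $\Phi$ from Lemma 5 is the envelope $F$ of two bilevel problems satisfying A1–A3. Both have exact solves, constant frozen surrogates, decisions that do not depend on $\Phi$ given the model, and $\ell(w_s,\theta)=\Phi(\theta_s)$. They satisfy, respectively:*

*(a) $\mathcal H(\theta,w_s)=\nabla\Phi(\theta_s)$, with $\kappa=M$;*

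*(b) $\mathcal H(\theta,w_s)=\nabla\Phi(\theta)$, with $\kappa=0$.*

*Proof.* For (a), take $f=\frac12\|w-\theta\|^2$, $\ell=\Phi(w)$ and $\mathcal W=\Omega$. Then $H=I$ and $J=-I$, and the claims follow.

For (b), let $w=(u,W)\in\mathbb R^p\times\mathbb R^{p\times p}$ and $\mathcal W=\Omega\times\{0\}$. Put $\psi(u,\theta)=(\theta-u)u^\top$. Its partial derivatives act on a direction $h$ by

$$\psi_\theta[h]=hu^\top,\qquad(\psi_u+\psi_\theta)[h]=(\theta-u)h^\top .$$

Take a smooth, compactly supported cutoff $\chi$ equal to 1 near $\mathcal W\times\Omega$, and define

$$f=\tfrac12\|u-\theta\|^2+\tfrac12\|W\|_F^2-\lambda\,\chi(w,\theta)\langle W,\psi(u,\theta)\rangle .$$

For small $\lambda>0$, we have $H\succeq I/2$ and $\|J\|\le2$ everywhere. On $\mathcal W\times\Omega$ we have $\nabla_wf=(u-\theta,-\lambda\psi)$, so $w^\star(\theta)=(\theta,0)$. On the same set, with a star denoting the transpose of a linear map,

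$$H(v',v'')=(v'-\lambda\psi_u^*v'',\ v''-\lambda\psi_uv'),\qquad-J^\top(v',v'')=v'+\lambda\psi_\theta^*v'' .$$

Define

$$A=\int_0^1\nabla^2\Phi(u+t(\theta-u))\,dt,\qquad v=\big(\nabla\Phi(u)+\psi_u^*A,\ A/\lambda\big).$$

Then $Hv=(\nabla\Phi(u),\Xi(u,\theta))$ for a smooth matrix function $\Xi$. Set $\ell=\Phi(u)+\langle\Xi(u,\theta),W\rangle$, which gives $F=\Phi$.

On $\mathcal W\times\Omega$ we have $\nabla_\theta\ell=0$ and $\nabla_w\ell=Hv$. Thus $v$ is the adjoint, and

$$\mathcal H(\theta,w)=\nabla\Phi(u)+(\psi_u+\psi_\theta)^*A=\nabla\Phi(u)+A(\theta-u)=\nabla\Phi(\theta).$$

This does not depend on $w\in\mathcal W$, so $L_g=0$. On $\mathcal W$, $J$ does not depend on $\theta$, so the frozen surrogates are constant. □

### B.7 Proof of Theorems 2 and 3

Each argument below gives a distribution over instances, and some instance attains at least the average regret. For Theorem 2 it suffices to prove the three terms separately, since their maximum is at least a third of their sum.

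**A two-point family.** For $g\in[0,1]$, let

$$F_\pm(\theta)=\pm\tfrac g2\theta^{(1)}+\tfrac\mu2\|\theta\|^2,$$

where $\theta^{(1)}$ is the first coordinate. These functions satisfy A3, and $F_++F_-\ge0$. Moving a distance $\min\{1/2,g/(2\mu)\}$ from the origin along that coordinate shows that

$$\min\nolimits_\Omega F_\pm\le-\tfrac18\min\{g,g^2/\mu\}.$$

A play that is independent of a uniformly random sign therefore has expected gap at least $\frac18\min\{g,g^2/\mu\}$.

**Solver error.** Take $g=\delta$ and

$$f=\tfrac12(w\mp\delta/2)^2,\qquad\ell=w\theta^{(1)}+\tfrac\mu2\|\theta\|^2 .$$

Let the solver always return $w=0$. Then $F=F_\pm$, $L_g=1$, $\epsilon=\delta/2$ and $J=0$. For either sign, every evaluation reveals the loss $\frac\mu2\|\theta\|^2$ and the surrogate $\theta'\mapsto\mu\theta'$. The sign is never learned, so the expected regret is at least $Tb/8$.

**Initial wait.** Take $g=1$, $f=w^2/2$, $\ell=F_\pm(\theta)$ and exact solves. Here $\kappa=\delta=0$, and the surrogates are $\mu$-Lipschitz. The first $\tau$ plays precede every evaluation, so they cost at least $\tau/8$ in expectation.

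Since $\Lambda(\xi)\le\xi$, this proves each remaining claim whenever the corresponding $\xi$ in Lemma 5 is at most 32. We may therefore assume that the lemma applies.

**Delay term.** Use Lemma 6(a) with $M=\min\{\kappa,L\}$ and $h=\lfloor T/\tau\rfloor$. Group the plays into consecutive batches of size $\tau$. Evaluations of play $s$ reveal only $\Phi(\theta_s)$ and $\nabla\Phi(\theta_s)$, and they cannot affect a play before round $s+\tau$. The learner is therefore a batch method, however many evaluations it makes. Lemma 5 gives

$$\mathbb ER_T^{\rm env}\gtrsim\tau\Psi(h,M)\gtrsim\tau\Psi(T/\tau,M),$$

where the last step uses $h\ge T/(2\tau)$ and concavity of $\Lambda$.

**Optimization term.** Use Lemma 6(b) with $M=L$ and $h=T$. Let batch $t$ contain $\theta_t$ and the model evaluated in round $t$, if any. Both depend only on earlier answers. The answer in round $t$ is determined by values and gradients on the first $t$ batches. Lemma 5 gives $\mathbb ER_T^{\rm env}\gtrsim\Psi(T,L)$. This is the only step that uses the evaluation budget, and it completes the proof of Theorem 2.

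**Decision-time gradients.** Use Lemma 6(b) with $M=L$ and $h=\lfloor T/\tau\rfloor$. An evaluation $(s,\theta_s)$ reveals only $\Phi(\theta_s)$ and $\nabla\Phi(\theta_s)$. The batching used for the delay term applies again and gives $\mathbb ER_T^{\rm env}\gtrsim\tau\Psi(T/\tau,L)$, now with $\kappa=\delta=0$. This proves Theorem 3. □
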